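# When Does Unit-Modulus Least Squares Attain the Averaged Cramér–Rao Bound at High SNR?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for unit-modulus least squares (ULS) can be benchmarked by drawing a phase vector uniformly at random, observing it through a matrix in Gaussian noise, and comparing the average squared phase error with the average Cramér–Rao bound (CRB). This paper determines, for every fixed matrix and in the limit of vanishing noise, whether an exact ULS solver passes this test. Let $d$ be the minimum of $2\,\mathrm{rank}(S)-|S|$ over linearly dependent sets $S$ of columns. Almost every phase vector is identifiable if and only if $d\ge1$, and the averaged CRB is finite if and only if $d\ge2$. It is finite and attained if and only if $d\ge3$ and no minimal dependency among five columns has four coefficients of maximal modulus. For almost every $M\times N$ matrix with $N>M$, the last condition is $N\le2M-3$. For finite $d\ge1$ and noise level $\sigma$, gross errors have probability of order $\sigma^d$ under generic column gains and at most $\sigma^{(d+1)/2}$ under all gains, up to logarithmic factors. Both exponents are sharp.**

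***Index Terms*—Unit-modulus least squares, Cramér–Rao bound, maximum likelihood, identifiability, phase unmixing, matroids.**

## I. Introduction

Unit-modulus least squares (ULS) fits a linear model whose unknowns are phases. It is used to design phase-only beamformers [1] and to separate sources of known magnitudes [2]. The problem is NP-hard in general, so it is difficult to tell how far the output of a fast algorithm is from an optimal solution.

Tranter, Sidiropoulos, Fu and Swami [1, Remark 3] proposed a statistical way around this difficulty. If the target is generated from a random unit-modulus vector plus Gaussian noise, then ULS is maximum likelihood (ML) estimation, and the Cramér–Rao bound (CRB) can serve as a benchmark. They justify this for suitable signal-to-noise ratio (SNR) when the number $M$ of equations is much larger than the number $N$ of unknowns. Their experiments, however, go up to $N=200$ with $M=144$, and the errors stay close to the CRB. This raises a question: *for which matrices would an exact ULS solver meet the benchmark?*

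Classical asymptotic theory does not answer this. It describes ML at a fixed identifiable parameter, whereas the benchmark averages over all parameters. Once the matrix has a null space, some distant phase vectors have nearly equal images. Such vectors are drawn rarely, but they cause errors of constant size, while the CRB tends to zero.

**Contributions:** We answer the question for every fixed complex matrix, with uniform phases and noise tending to zero.

- One integer $d$, computed from the ranks of column subsets, decides almost-everywhere identifiability ($d\ge1$) and finiteness of the averaged CRB ($d\ge2$).
- The same integer decides attainment of the bound ($d\ge3$), with exactly one exception, a configuration of five columns that ranks cannot detect. When the bound is finite and ULS misses it, every estimator misses it.
- For finite $d\ge1$, we find the exponent of the gross-error probability under generic column gains, and its worst value over all matrices with a given $d$.

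The results concern the global minimizer of ULS. We do not claim that a particular algorithm finds it, and our constants depend on the matrix.

**Notation:** The imaginary unit is $\mathrm j$, the unit circle is $\mathbb T$, and $\circledast$ is the element-wise product. Unmarked norms are Euclidean. The letters $c,C$ denote positive constants that may depend on the matrix and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Motivation, Problem Statement and Prior Art

### A. Motivation and Problem Formulation

Fix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb C^{M\times N}$ and let

$$\mathbf y=\mathbf A\mathbf w+\sigma\mathbf n,\tag{1}$$

where $\mathbf w$ is uniform on $\mathbb T^N$ and $\mathbf n\sim\mathcal N_{\mathbb C}(\mathbf 0,\mathbf I)$ is independent of $\mathbf w$. The ML estimator is any measurable choice of

$$\hat{\mathbf w}\in\arg\min_{\mathbf u\in\mathbb T^N}\|\mathbf y-\mathbf A\mathbf u\|^2.\tag{2}$$

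The loss is the squared phase error $\ell=\sum_i(\angle(\hat w_iw_i^*))^2$, with angles in $(-\pi,\pi]$. It satisfies

$$\|\hat{\mathbf w}-\mathbf w\|^2\le\ell\le(\pi^2/4)\|\hat{\mathbf w}-\mathbf w\|^2.$$

Let $R_{\rm ML}(\sigma)$ be $\mathbb E\,\ell$ for (2), and let $R_\star(\sigma)$ be the infimum of $\mathbb E\,\ell$ over all estimators, biased or not.

The Fisher information for the phases is $\sigma^{-2}\mathbf F(\mathbf w)$, where [1, Appendix D]

$$\mathbf F(\mathbf w)=2\,\mathrm{Re}\{\mathrm{Diag}(\mathbf w)^H\mathbf A^H\mathbf A\,\mathrm{Diag}(\mathbf w)\}.$$

The averaged CRB is therefore $\sigma^2\Gamma$, with

$$\Gamma=\mathbb E\,\mathrm{Trace}\big(\mathbf F(\mathbf w)^{-1}\big).\tag{3}$$

The trace is taken to be infinite when $\mathbf F$ is singular. We call $\mathbf w$ *identifiable* if no other point of $\mathbb T^N$ has the same image under $\mathbf A$. Our problem is to decide when $\Gamma<\infty$ and $R_{\rm ML}/(\sigma^2\Gamma)\to1$ as $\sigma\to0$.

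### B. Prior Art: Phase Unmixing, Generic Maps and Others

Deleforge and Traonmilin [2] study the observation model (1) under the name phase unmixing. They prove stability of a semidefinite relaxation for matrices of full column rank and treat the underdetermined case numerically. Vu, Raich and Fu [3] analyze the local convergence of gradient projection for ULS.

It is classical that rare gross errors can make the CRB unattainable [4]. For *generic* maps, their frequency is governed by a dimension count. Almost every real linear map permits almost-sure recovery once the number of measurements exceeds the dimension of a rectifiable signal set [5]. Schroer, Sauer, Ott and Yorke [6] conjectured that the probability of a near self-intersection of a delay map scales with the number of surplus measurements as its exponent. Barański, Gutman and Śpiewak [7] proved the upper bound for prevalent observables, using box dimension and with an arbitrarily small loss in the exponent. The generic exponent $2M-N$ found below is what these works suggest. They do not decide the behavior of a prescribed matrix, for which the dimension count can be wrong.

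Rank conditions valid for every matrix are known for almost-everywhere injectivity in real phase retrieval [8], and for the dimension of the amoeba of a linear space [9]. We use the latter result to show that $\Gamma=\infty$ when $d\le1$. Our dyadic estimates adapt the power counting used for Feynman integrals [10], [11]. The lower bounds combine Rado's theorem [12] with standard two-point and local asymptotic arguments [13], [14].

## III. Main Results

### A. A Rank Count and the Probability of Confusion

For $S\subseteq\{1,\dots,N\}$, let $r(S)$ be the complex rank of the columns indexed by $S$. Define

$$\delta(S)=2r(S)-|S|,\qquad d=\min\{\delta(S):S\text{ is dependent}\},\tag{4}$$

with $d=\infty$ if $\mathbf A$ has full column rank. Thus $\delta(S)$ counts real equations minus unknown phases. When $d<\infty$, let $\kappa$ be the largest number of sets in a strictly nested chain of dependent sets with $\delta=d$.

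A *circuit* is a minimal dependent set. Its dependency $\sum_ib_i\mathbf a_i=\mathbf 0$ is unique up to scale. A *resonant quintuple* is a circuit of size five in which at least four of the $|b_i|$ equal $\max_i|b_i|$.

Let $\mathcal L=\ker\mathbf A$, and let $\mathcal L_S$ consist of the vectors in $\mathcal L$ supported in $S$. Then

$$\delta(S)=|S|-2\dim_{\mathbb C}\mathcal L_S.\tag{5}$$

Call $\mathbf A$ *regular* if, for all $\emptyset\ne T\subseteq S$, the point $(4,\dots,4)$ is a regular value of the map $\mathbf x\mapsto(|x_i|^2)_{i\in T}$ on $\mathcal L_S$. By Sard's theorem, $\mathbf A\mathbf G$ is regular for every $\mathbf A$ and almost every positive diagonal $\mathbf G$. Such column gains do not change $d$ or $\kappa$.

Confusion can occur when subtracting a null vector from $\mathbf w$ leaves it close to the torus. For closed $X\subseteq\mathcal L$, put

$$p_\eta(X)=\Pr\big\{\exists\,\mathbf x\in X:\ \big||w_i-x_i|-1\big|\le\eta\ \text{ for all }i\big\}.$$

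We use the sets $X_t=\{\mathbf x\in\mathcal L:t\le\|\mathbf x\|_\infty\le2t\}$ and $X_{\rm far}=\{\mathbf x\in\mathcal L:\|\mathbf x\|_\infty\ge1/8\}$.

**Lemma 1:** Assume that $1\le d<\infty$. For all sufficiently small $\eta$, the following hold.

a) If $\eta\le t\le1/8$, then
$$p_\eta(X_t)\le C\,(t+\eta/t)\,(\eta/t)^d\,(1+\log(t/\eta))^{\kappa-1}.$$

b) $p_\eta(X_{\rm far})\le C\eta^{(d+1)/2}\log^N(1/\eta)$.

c) If $d=3$ and there is no resonant quintuple, then $p_\eta(X_{\rm far})\le C\eta^{2.02}$.

d) If $\mathbf A$ is regular, then $p_\eta(X_{\rm far})\le C\eta^d\log^{\kappa-1}(1/\eta)$.

Appendix A proves this lemma. Its counterpart, proved in Appendix B, applies to arbitrary estimators.

**Lemma 2:** The following lower bounds hold.

a) If $d<\infty$, there are $\tau,c>0$ such that every estimator has $\Pr\{\ell\ge\tau\}\ge c\sigma^{\max(d,0)}$ for small $\sigma$. If $d\le0$, there is also a nonempty open set of non-identifiable vectors.

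b) Suppose that a circuit of size $m\ge2$ has at least $m-1$ dependency coefficients of maximal modulus. Then every estimator has $\Pr\{\ell\ge1/4\}\ge c\sigma^{(m-1)/2}$ for small $\sigma$.

c) For every $\mathbf A$ and every family of estimators indexed by $\sigma$,
$$\lim_{K\to\infty}\liminf_{\sigma\to0}\mathbb E\min(\ell/\sigma^2,K)\ge\Gamma.$$

### B. Validity of the Benchmark

Our main result is the following.

**Theorem 1:** Let $\mathbf A$ be any fixed complex matrix in model (1).

a) (Identifiability) Almost every $\mathbf w$ is identifiable if and only if $d\ge1$.

b) (Finiteness) $\Gamma<\infty$ if and only if $d\ge2$.

c) (Attainment) Assume that $d\ge2$. If $d\ge3$ and $\mathbf A$ has no resonant quintuple, then
$$\lim_{\sigma\to0}\frac{R_{\rm ML}(\sigma)}{\sigma^2\Gamma}=\lim_{\sigma\to0}\frac{R_\star(\sigma)}{\sigma^2\Gamma}=1.$$
Otherwise,
$$\liminf_{\sigma\to0}\frac{R_\star(\sigma)}{\sigma^2\Gamma}>1.$$

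Appendix C contains the proof. In the second case of part c), a gap to the CRB is not evidence against an algorithm, since an exact solver also has one. A circuit of size five has $\delta=3$, so $d\ge4$ always implies attainment.

*Remark 1:* For entries with rational real and imaginary parts, these conditions can be tested in polynomial time. Indeed, for $m\in\{1,2,3\}$, we have $d\ge m$ exactly when $\delta(S)\ge\min(|S|,m)$ for all $S$. Since $\delta$ is submodular, it can be minimized over the supersets of each $m$-element set in polynomial time [15]. Smaller sets and quintuples can be enumerated.

### C. Gross Errors

The quintuple is one instance of a general effect: equal moduli in a dependency can make gross errors much more frequent.

**Theorem 2:** Assume that $1\le d<\infty$, fix $\tau>0$, and let $\sigma\to0$.

a) (Generic Gains) If $\mathbf A$ is regular, then ML satisfies
$$\Pr\{\ell\ge\tau\}=\mathcal O\big(\sigma^d\log^{\kappa-1}(1/\sigma)\big).$$
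If also $d\in\{1,2\}$, the same bound holds for $R_{\rm ML}$.

b) (All Gains) Without assuming regularity, ML satisfies
$$\Pr\{\ell\ge\tau\}=\mathcal O\big(\sigma^{(d+1)/2}\log^N(1/\sigma)\big).$$

c) (Sharpness) For small enough $\tau$, no estimator improves the exponent in a). For every integer $d\ge1$, there is a matrix for which, when $\tau\le1/4$, no estimator improves the exponent in b).

The proof is in Appendix D.

## IV. Examples

We begin with the Gaussian matrices used in [1], conditioning on the matrix drawn.

**Corollary 1:** Let $N>M$. For almost every $\mathbf A\in\mathbb C^{M\times N}$, both $R=R_{\rm ML}$ and $R=R_\star$ behave as follows when $\sigma\to0$.

| Size | $\Gamma$ | Average squared error |
|---|---|---|
| $N\le2M-3$ | finite | $R/(\sigma^2\Gamma)\to1$ |
| $N=2M-2$ | finite | $R\asymp\sigma^2$, but $\liminf R/(\sigma^2\Gamma)>1$ |
| $N=2M-1$ | infinite | $R\asymp\sigma$ |
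| $N\ge2M$ | infinite | $R\asymp1$ |

This is also proved in Appendix D. With $M=144$, as in [1], the benchmark is asymptotically exact up to $N=285$ and fails from $N=286$ on.

Next consider a uniform linear array, whose rows are $[1,z_m,\dots,z_m^{N-1}]$ with $z_m\in\mathbb T$, and let $N>M$. Every maximal minor is a nonzero polynomial in the $z_m$, so $d=2M-N$ for almost all directions. A quintuple then matters only if $(M,N)=(4,5)$. In that case the dependency consists of the coefficients of $\prod_m(z-z_m)$. Two have modulus $1$ and two have modulus $|\sum_mz_m|$, so resonance requires $|\sum_mz_m|=1$. Hence, for almost all directions, the benchmark is attained exactly when $N\le2M-3$.

The exception does occur for the natural choice $z_m=e^{2\pi\mathrm jm/5}$, $m=1,\dots,4$. This $4\times5$ matrix has orthogonal rows and $d=3$, and its kernel is spanned by the all-ones vector. No estimator attains its averaged CRB, although ML does so for almost every perturbation of the matrix.

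The reason is geometric. Here $\mathbf A\mathbf w$ determines five points of a unit circle up to a common translation. With probability of order $(\sqrt\sigma)^4=\sigma^2$, the points fall on an arc of length $\sqrt\sigma$. The noise then hides which way the arc bends, and the center of the circle may lie on either side.

## V. Conclusion

For uniformly random phases and vanishing Gaussian noise, we have characterized all fixed matrices for which ULS attains the averaged CRB. A single rank count governs identifiability, finiteness and attainment, apart from one configuration of five columns. For generic matrices, the benchmark of [1] remains asymptotically valid with nearly twice as many unknowns as complex equations. How large the SNR must be as the dimensions grow is not addressed here.

## Appendix A: Proof of Lemma 1

Let $\nu=\dim_{\mathbb C}\mathcal L$. Since $d\ge1$, every nonempty set has $\delta\ge1$. By monotonicity in $\eta$, we may take $\eta=2^{-2H}$ with $H$ a large integer. Part a) is trivial when $t/\eta$ is bounded, so we may also assume $t\ge2\eta$.

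**Step 1: Reduction to integrals.** For $|z|\le3$ and $u\in\mathbb T$, define

$$g(z,u)=|u-z|^2-1=|z|^2-2\,\mathrm{Re}(u^*z),$$

$$q(z)=\begin{cases}\max(|z|,\eta),&|z|\le1,\\ \max\big(\big||z|-2\big|,\eta\big)^{1/2},&|z|>1.\end{cases}$$

For uniform $u$ and fixed $K$,

$$\Pr\{|g(z,u)|\le K\eta\}\le C_K\,\eta/q(z).\tag{6}$$

This is trivial if $|z|\le\eta$. Otherwise, the event places the cosine of a uniform angle within $K\eta/(2|z|)$ of $|z|/2$. Integrating its density $1/(\pi\sqrt{1-v^2})$ gives (6).

Put $\Phi(\mathbf x)=\eta^{-2\nu}\prod_i(\eta/q(x_i))$. For a sufficiently large fixed $K$, let $E(\mathbf w)$ be the set of $\mathbf x\in\mathcal L$ with $\|\mathbf x\|_\infty\le3$ and $|g(x_i,w_i)|\le K\eta$ for all $i$. Independence and Fubini's theorem give, for measurable $f\ge0$,

$$\mathbb E\Big[\eta^{-2\nu}\int_{E(\mathbf w)}f\Big]\le C\int f\,\Phi.\tag{7}$$

A vector $\mathbf x$ that witnesses the event defining $p_\eta$ has $|g(x_i,w_i)|\le3\eta$ and $\|\mathbf x\|_\infty\le2+\eta$. We show that each witness forces $E(\mathbf w)$ to contain a tube.

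Suppose that $\mathbf x\in X_t$. For real $\lambda$,

$$g(\lambda z,u)=\lambda g(z,u)+\lambda(\lambda-1)|z|^2.$$

Thus $E(\mathbf w)$ contains the $\eta$-neighborhood in $\mathcal L$ of the segment $\{\lambda\mathbf x:1\le\lambda\le1+\min(1,\eta/t^2)\}$. This neighborhood has volume at least $c\eta^{2\nu}/(t+\eta/t)$. By (7) and Markov's inequality,

$$p_\eta(X_t)\le C(t+\eta/t)\int_{t/2\le\|\mathbf x\|_\infty\le5t}\Phi.\tag{8}$$

Suppose instead that $\mathbf x\in X_{\rm far}$, and let $Q(\mathbf x)=\max_iq(x_i)\in[\sqrt\eta,1]$. The identity

$$(\mathrm{Im}(u^*z))^2=|z|^2-(|z|^2-g(z,u))^2/4$$

gives $|\mathrm{Im}(w_i^*x_i)|\le Cq(x_i)$. Replacing $\mathbf x$ by $e^{\mathrm j\phi}\mathbf x$ therefore changes each $g$ by at most $C(|\phi|Q+\phi^2)$. This is $\mathcal O(\eta)$ when $|\phi|\le\eta/Q$.

The $\eta$-neighborhood of this arc lies in $E(\mathbf w)$ and has volume at least $c\eta^{2\nu}/Q$. On it, $Q$ varies by a bounded factor. Applying (7) with weight $Q$ gives

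$$p_\eta(X_{\rm far})\le C\int_YQ\,\Phi,\qquad Y=\{\mathbf x\in\mathcal L:\tfrac1{16}\le\|\mathbf x\|_\infty\le2+2\eta\}.\tag{9}$$

**Step 2: Dyadic cells.** Call coordinate $i$ *inner* if $|x_i|\le1$ and *outer* otherwise. Its *level* is

$$h_i=\lfloor\log_2(q(x_i)/\eta)\rfloor\in\{0,\dots,2H\}.$$

Outer coordinates have level at least $H$. Partition the region of integration into cells by fixing all types and levels. There are $\mathcal O(H^N)$ cells. In each cell, $x_i$ lies in a rotation-invariant set $\Omega_i$, specified by its type and level, of area at most $C\eta^24^{h_i}$.

Let $S_s=\{i:h_i\ge s\}$ for $1\le s\le2H$. Select a column basis $B$ greedily in order of decreasing level, so that $|B\cap S_s|=r(S_s)$ for every $s$. Let $J$ be its complement. The variables $(x_i)_{i\in J}$ are linear coordinates on $\mathcal L$, and only finitely many $J$ can occur. Bounding the cell by $\prod_{i\in J}\Omega_i$ yields

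$$\int_{\rm cell}\Phi\le C\prod_{i\in J}4^{h_i}\prod_{i=1}^N2^{-h_i}=C\,2^{-\sum_s\delta(S_s)}.\tag{10}$$

The equality uses $|J\cap S_s|=|S_s|-r(S_s)$.

If $S_s$ is independent, the coordinates outside it determine $\mathbf x\in\mathcal L$. Consequently, if $s\le H$ or all coordinates are inner,

$$S_s\text{ independent}\ \Longrightarrow\ \|\mathbf x\|_\infty\le C\eta2^s.\tag{11}$$

**Step 3: Part a).** We claim that, for $\eta\le\rho\le1$,

$$\int_{\rho/128\le\|\mathbf x\|_\infty\le\rho}\Phi\le C(\eta/\rho)^d(1+\log(\rho/\eta))^{\kappa-1}.\tag{12}$$

This is immediate if $\rho/\eta$ is bounded. Otherwise, all coordinates are inner, and (11) gives an integer $h=\log_2(\rho/\eta)-\mathcal O(1)$ such that $S_1,\dots,S_h$ are dependent in every nonempty cell. Only a bounded number of later sets can be nonempty.

Group the cells by the chain of distinct sets $T_1\supsetneq\dots\supsetneq T_m$ among $S_1,\dots,S_h$. Their multiplicities $n_l$ sum to $h$, and (10) is at most

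$$C\,2^{-dh}\prod_l2^{-n_l(\delta(T_l)-d)}.$$

The sums over those $n_l$ with $\delta(T_l)>d$ converge geometrically. At most $\kappa$ multiplicities remain. Their sum is prescribed, so they admit at most $(1+h)^{\kappa-1}$ choices. There are finitely many chains, which proves (12). Part a) follows from (8) with $\rho=5t$.

**Step 4: Part b).** In a cell of $Y$, the sets $S_1,\dots,S_H$ are dependent by (11). If exactly $m$ of the $2H$ sets $S_s$ are empty, then $Q\le2^{1-m}$. Writing $e_s=\max(\delta(S_s),1)$, we obtain

$$\int_{\rm cell}Q\,\Phi\le C\,2^{-\sum_se_s}\le C\,2^{-(d+1)H}=C\eta^{(d+1)/2}.\tag{13}$$

Summing over the cells proves b).

**Step 5: Part c).** Let $d=3$. It suffices to improve (13) to $C\eta^{2+1/40}$ for each nonempty cell. This is immediate if $\sum_se_s\ge4H+H/20$.

Otherwise, fewer than $H/20$ of the $e_s$ exceed their lower bounds, which are $3$ for $s\le H$ and $1$ for $s>H$. Choose $s_1\in[0.5H,0.6H]$ and $s_2\in(H,1.1H]$ with $e_{s_1}=3$ and $e_{s_2}=1$. Put $S=S_{s_1}$ and $U=S_{s_2}$. Then $\delta(S)=3$. The set $U$ is independent, has at most one element, and lies in $B$. The levels imply

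$$\begin{aligned}
|x_i|&\ge\eta^{0.75}&&\text{for }i\in S,\\
|x_i|&\le\eta^{0.7}&&\text{for }i\notin S,\\
|x_i|&\le\eta^{0.45}&&\text{for inner }i\notin U,\\
\big||x_i|-2\big|&\le\eta^{0.9}&&\text{for outer }i\notin U.
\end{aligned}\tag{14}$$

Write $x_k=\sum_{i\in J}b_{ki}x_i$ on $\mathcal L$. The coefficients belong to a finite set determined by $\mathbf A$. The vector $(b_{ki})_k$ is the dependency of the unique circuit in $B\cup\{i\}$. For $i\in J\cap S$ it is supported in $S$, because $B\cap S$ spans the columns in $S$.

Since $\|\mathbf x\|_\infty\ge1/16$ and $J\cap U=\emptyset$, (14) shows that some $i_0\in J$ is outer. Let $\mathcal C\subseteq S$ be its circuit, and put $T=\mathcal C\setminus U$. As $\delta(\mathcal C)=|\mathcal C|-2\ge3$, we have $|T|\ge4$. There are three cases.

*Case 1: Some $k\in T$ is inner.* Fix all variables in $\prod_{i\in J}\Omega_i$ except the phase of $x_{i_0}$. Then $x_k$ moves on a circle of radius at least $c$. The condition $|x_k|\le\eta^{0.45}$ restricts the phase to a set of measure $\mathcal O(\eta^{0.45})$. The volume estimate, and hence (13), improves by this factor.

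*Case 2: Some outer $k\in T$ has $b_{ki}\ne0$ for an index $i\in(J\cap S)\setminus\{i_0\}$.* Write $x_k=\alpha+b_{ki}x_i$. As in Case 1, the part with $|\alpha|\le\eta^{0.05}$ restricts the phase of $x_{i_0}$ to measure $\mathcal O(\eta^{0.05})$.

On the remaining part, vary only the phase of $x_i$. With $\phi$ denoting the relative phase,

$$|x_k|^2=|\alpha|^2+|b_{ki}x_i|^2+2|\alpha b_{ki}x_i|\cos\phi.$$

By (14), the left side is $4+\mathcal O(\eta^{0.9})$, and the coefficient of the cosine is at least $c\eta^{0.8}$. So $\cos\phi$ lies in an interval of length $\mathcal O(\eta^{0.1})$, and $\phi$ lies in a set of measure $\mathcal O(\eta^{0.05})$. Thus (13) improves by $\mathcal O(\eta^{0.05})$, which suffices.

*Case 3: Neither case applies.* Every $k\in T$ is outer. The dependencies indexed by $(J\cap S)\setminus\{i_0\}$ are linearly independent and supported in $S\setminus T$. By (5),

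$$\delta(S\setminus T)\le\delta(S)-|T|+2\le1.$$

Since $d=3$, the set $S\setminus T$ is independent. Therefore $J\cap S=\{i_0\}$, and (5) gives $|S|=5$. Hence $S=\mathcal C$.

For all $k\in S$, (14) now gives $x_k=b_{ki_0}x_{i_0}+\mathcal O(\eta^{0.7})$. The coordinates in $T$ have modulus $2+\mathcal O(\eta^{0.9})$, and all coordinates have modulus at most $2+2\eta$. Because the coefficients come from a fixed finite set, for small $\eta$ this forces $|b_{ki_0}|=1$ on $T$ and $|b_{ki_0}|\le1$ on $S$. Then $S$ is a resonant quintuple, contrary to the hypothesis. This proves c).

**Step 6: Part d).** Fix $\mathbf x^0\in\mathcal L$ with $1/16\le\|\mathbf x^0\|_\infty\le2$. Let $S$ be its support, $T=\{i:|x_i^0|=2\}$, and $V$ the projection of $\mathcal L$ onto the coordinates outside $S$. This projection has kernel $\mathcal L_S$. By regularity,

$$\mathbf x\mapsto\big(\mathbf x_{S^c},(|x_i|)_{i\in T}\big)\in V\times\mathbb R^T$$

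is a submersion at $\mathbf x^0$, so it extends to local coordinates.

Near $\mathbf x^0$, the factors $1/q(x_i)$ are bounded for $i\in S\setminus T$. For $i\in T$ they are at most $\big||x_i|-2\big|^{-1/2}$, which is integrable. For any fixed small $\epsilon>0$, the integral of $\Phi$ over a sufficiently small neighborhood is therefore at most a constant times

$$\eta^{|S|-2\nu}\int_{\mathbf v\in V,\ \|\mathbf v\|\le\epsilon}\ \prod_{i\notin S}\frac{\eta}{q(v_i)}\,d\mathbf v.\tag{15}$$

If $V=\{\mathbf 0\}$, the integral means evaluation at zero.

Now split $\mathcal L$ into $\mathcal L_S$ and a complement. Since $q\le1$, expression (15) is at most a constant times the integral of $\Phi$ over a product neighborhood of $\mathbf x^0/4$. For small $\epsilon$, this neighborhood lies in $1/128\le\|\mathbf x\|_\infty\le1$. By (12), the integral is $\mathcal O(\eta^d\log^{\kappa-1}(1/\eta))$.

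By compactness, finitely many of the neighborhoods of the points $\mathbf x^0$ cover $Y$ for all small $\eta$. Part d) follows from (9) and $Q\le1$. ∎

## Appendix B: Proof of Lemma 2

We use an averaged two-point argument. Let $\mu$ be a finite measure on pairs $(\mathbf w,\mathbf w')$ whose marginals have densities at most $C$. Suppose that, on its support,

$$\|\mathbf A(\mathbf w-\mathbf w')\|\le C\sigma,\qquad\|\mathbf w-\mathbf w'\|\ge2\sqrt\tau.$$

No estimate has loss below $\tau$ for both members of a pair. The total variation distance between their observation laws is at most $1-c$, so the two error probabilities sum to at least $c$. Integration gives

$$\Pr\{\ell\ge\tau\}\ge c\,\mu(\mathbb T^N\times\mathbb T^N).\tag{16}$$

It suffices to construct $\mu$ on a subset of the coordinates. The others can be taken uniform and equal in the two members.

**Part a).** A zero column makes the claims immediate, so assume there is none. We first find a nonempty $S$ such that:

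- $\delta(S)=\max(d,0)$;
- every subset of $S$ has $\delta\ge0$;
- each column in $S$ is spanned by the other columns in $S$.

If $d\ge0$, take a minimizer in (4). Removing a column outside the span of the others would preserve dependence and lower $\delta$, so there is no such column. If $d<0$, take a minimal nonempty set with $\delta\le0$. It has at least two elements. Each removal changes $\delta$ by exactly one and makes it positive, which gives all three properties.

We now work on $S$. The third property provides $\mathbf x\in\mathcal L_S$ with $0<|x_i|<2$ for all $i\in S$. For signs $\epsilon_i$ and $\lambda\in[-1,1]$, define

$$u_i(\lambda)=-\mathrm j\epsilon_i\frac{x_i}{|x_i|}\exp\Big(\mathrm j\epsilon_i\arcsin\frac{\lambda|x_i|}{2}\Big).$$

Then $\mathbf u(\lambda)-\mathbf u(-\lambda)=\lambda\mathbf x$. The differential of $\mathbf w\mapsto\mathbf A\mathbf w$, in phase coordinates, has columns $\mathrm ju_i\mathbf a_i$ at $\mathbf u$. At $\lambda=1$, the two choices of $\epsilon_i$ give two columns whose real span is $\mathbb C\mathbf a_i$.

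Rado's theorem [12] states that finitely many finite sets of vectors have linearly independent representatives if every $m$ of the sets together span dimension at least $m$. It applies over $\mathbb R$ because $2r(T)\ge|T|$ for $T\subseteq S$. We can thus choose the signs so that the differential is injective at $\mathbf u(1)$.

Its Gram determinant is analytic in $\lambda$. For some $\lambda\in(0,1)$, the differential is therefore injective at both $\mathbf u(\lambda)$ and $\mathbf u(-\lambda)$. Choose separated neighborhoods $W,W'$ of these points on which $\mathbf w\mapsto\mathbf A\mathbf w$ is bi-Lipschitz. On $W\times W'$, put

$$d\mu=\sigma^{-|S|}\,\mathbf 1\{\|\mathbf A(\mathbf w-\mathbf w')\|\le\sigma\}\,d\mathbf w\,d\mathbf w'.$$

Fixing one member confines the other to a set of diameter $\mathcal O(\sigma)$, so the marginals are bounded.

Since $0<|\lambda x_i|<2$, the map $(\mathbf w,\mathbf w')\mapsto\mathbf w-\mathbf w'$ is a local diffeomorphism into $\mathbb C^S$ at the chosen pair. The subspace $\mathcal L_S$ has real codimension $2r(S)$ there. Hence $\mu$ has mass at least $c\sigma^{2r(S)-|S|}$, and (16) gives the probability bound.

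If $\delta(S)=0$, both $W$ and $W'$ map locally onto open neighborhoods of the same point in the span of the columns in $S$. This proves the assertion about non-identifiability.

**Part b).** Label and scale the dependency so that $|b_1|=\dots=|b_{m-1}|=1\ge|b_m|$. Fix $\theta_m=\arccos|b_m|$. For $\phi\in[0,2\pi)$ and $|\theta_i|\le\sqrt\sigma$, $i<m$, set

$$w_i=e^{\mathrm j(\phi+\angle b_i+\theta_i)},\qquad w_i'=-e^{\mathrm j(\phi+\angle b_i-\theta_i)},\qquad i=1,\dots,m.$$

Then $\mathbf w-\mathbf w'=2e^{\mathrm j\phi}\mathbf b+\mathcal O(\sigma)$. Each parametrization is injective, with phase Jacobian of absolute value one. Lebesgue measure on the parameters thus induces a measure $\mu$ with bounded marginals and mass of order $\sigma^{(m-1)/2}$. Apply (16) with $\tau=1/4$.

**Part c).** Represent $\mathbf w=\mathbf u\circledast e^{\mathrm j\sigma\mathbf h}$, where $\mathbf u$ is uniform and $\mathbf h\sim\mathcal N(\mathbf 0,\rho^2\mathbf I)$ is independent. Reveal $\mathbf u$ to the estimator. For fixed $\mathbf u$, the law of $(\mathbf h,(\mathbf y-\mathbf A\mathbf u)/\sigma)$ converges in total variation to that of

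$$\big(\mathbf h,\ \mathrm j\mathbf A(\mathbf u\circledast\mathbf h)+\mathbf n\big).$$

In this limit model, the posterior of $\mathbf h$ is Gaussian with covariance $(\mathbf F(\mathbf u)+\rho^{-2}\mathbf I)^{-1}$. Let $\boldsymbol\xi$ be a centered Gaussian vector with that covariance.

Write $\hat{\mathbf w}=\mathbf u\circledast e^{\mathrm j\sigma\hat{\mathbf h}}$ with $\sigma\hat{\mathbf h}\in(-\pi,\pi]^N$. On the event $\sigma(\|\mathbf h\|+\sqrt K)<\pi$, whose probability tends to one,

$$\min(\ell/\sigma^2,K)=\min(\|\hat{\mathbf h}-\mathbf h\|^2,K).$$

Anderson's lemma [13] says that a centered Gaussian assigns at least as much mass to a centered ball as to any translate of it. Hence the conditional expected truncated loss has lower limit at least $\mathbb E\min(\|\boldsymbol\xi\|^2,K)$. Average over $\mathbf u$ using Fatou's lemma. Letting $K\to\infty$ and then $\rho\to\infty$ proves the claim by monotone convergence. ∎

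## Appendix C: Proof of Theorem 1

**Part a).** Necessity is in Lemma 2a), and the case $d=\infty$ is immediate. Suppose that $1\le d<\infty$. A non-identifiable $\mathbf w$ has a nonzero witness $\mathbf w-\mathbf w'\in\mathcal L$ for every $\eta>0$. The set $X_{\rm far}$ and countably many $X_t$ cover $\mathcal L\setminus\{\mathbf 0\}$. For each of them, Lemma 1 gives $p_\eta\to0$. The non-identifiable vectors therefore have measure zero.

**Part b).** Define the Lipschitz function

$$s(\mathbf w)=\min\{\|\mathbf A(\mathbf w\circledast\boldsymbol\theta)\|:\boldsymbol\theta\in\mathbb R^N,\ \|\boldsymbol\theta\|=1\}.$$

We have $\mathrm{Trace}(\mathbf F^{-1})\asymp s^{-2}$. If $d=\infty$, then $s$ is bounded below.

Suppose that $2\le d<\infty$ and $s(\mathbf w)\le\epsilon$. Rescale a minimizing $\boldsymbol\theta$ so that $\|\boldsymbol\theta\|_\infty=1$, and put $\mathbf w'=\mathbf w\circledast e^{\mathrm j\epsilon\boldsymbol\theta}$. Then $\|\mathbf A(\mathbf w-\mathbf w')\|\le C\epsilon^2$. For small $\epsilon$, the projection of $\mathbf w-\mathbf w'$ onto $\mathcal L$ is a witness in $X_{0.6\epsilon}$ with $\eta=C\epsilon^2$. Lemma 1a) gives

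$$\Pr\{s\le\epsilon\}\le C\epsilon^{d+1}\log^{\kappa-1}(1/\epsilon).$$

Since $d+1>2$, it follows that $\Gamma<\infty$.

If $d<0$, some $S$ has $|S|>2r(S)$, and $s$ vanishes identically. It remains to treat $d\in\{0,1\}$. Take $S$ minimal among dependent sets with $\delta\le1$, and put $\nu_S=\dim_{\mathbb C}\mathcal L_S$. By minimality, each column in $S$ is spanned by the others. Thus $\mathcal L_S\subseteq\mathbb C^S$ lies in no coordinate hyperplane.

For such a subspace, [9, Theorem 1.3.1 and Section 2.2] states that the maximal real rank of the map $\mathbf x\mapsto(\log|x_i|)_{i\in S}$, on vectors with no zero entry, is

$$\min\sum_l\big(2r^*(P_l)-1\big).\tag{17}$$

The minimum is over partitions of $S$ into nonempty parts $P_l$, and $r^*(P)\ge1$ is the dimension of the projection of $\mathcal L_S$ onto $\mathbb C^P$.

If $S\setminus P$ is independent, then $r^*(P)=\nu_S$. Otherwise $\delta(S\setminus P)\ge2$ by minimality, and (5) gives

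$$2r^*(P)-1=|P|+\delta(S\setminus P)-\delta(S)-1\ge|P|.$$

Every sum in (17) is thus at least $\min(2\nu_S-1,|S|)=2\nu_S-1$. The partition with one part attains this value.

The differentials of the log-modulus and phase maps are $\boldsymbol\xi\mapsto(\mathrm{Re}(\xi_i/x_i))_i$ and $\boldsymbol\xi\mapsto(\mathrm{Im}(\xi_i/x_i))_i$. They have equal rank, since $\mathcal L_S$ is a complex space. The phases of vectors in $\mathcal L_S$ therefore contain a submanifold $\Sigma\subset\mathbb T^S$ of codimension $\delta(S)+1\le2$.

If $\mathbf w_S\in\Sigma$, choosing $\theta_i$ proportional to $|x_i|$ shows that $s(\mathbf w)=0$. Hence $s^{-2}\ge c\,\mathrm{dist}(\mathbf w_S,\Sigma)^{-2}$. This is not integrable in codimension one or two, so $\Gamma=\infty$.

**Part c).** Suppose first that $d\ge3$ and there is no resonant quintuple. By a) and b), almost every $\mathbf w$ is identifiable and has $\mathbf F(\mathbf w)\succ\mathbf 0$. Fix such a $\mathbf w$ and any $\mathbf n$. Optimality in (2) gives

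$$\|\mathbf A(\mathbf w-\hat{\mathbf w})\|\le2\sigma\|\mathbf n\|.\tag{18}$$

By compactness, $\hat{\mathbf w}\to\mathbf w$. Since the differential at $\mathbf w$ is injective, the phase error $\boldsymbol\theta$ is $\mathcal O(\sigma)$. Taylor expansion of (2) shows that $\boldsymbol\theta/\sigma$ converges to the unique real minimizer of $\|\mathbf n-\mathrm j\mathbf A(\mathbf w\circledast\mathbf h)\|^2$. Given $\mathbf w$, this minimizer has law $\mathcal N(\mathbf 0,\mathbf F(\mathbf w)^{-1})$. Thus $\ell/\sigma^2$ converges almost surely to a variable of mean $\Gamma$.

To pass to expectations, let $\mathbf x$ be the orthogonal projection of $\mathbf w-\hat{\mathbf w}$ onto $\mathcal L$. Put $Z=\|\mathbf x\|_\infty$ and $\eta=C_0\sigma(1+\|\mathbf n\|)$, with $C_0\ge1$ large. By (18), $\mathbf x$ is a witness at tolerance $\eta$, and

$$\ell\le C(Z^2+\eta^2).\tag{19}$$

Conditionally on $\mathbf n$, the tolerance is fixed and $\mathbf w$ is still uniform. For finite $d$, small $\eta$ and $\Lambda\ge1$, Lemma 1a) gives

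$$\begin{aligned}
\mathbb E\big[Z^2\mathbf 1\{Z\ge\Lambda\eta\}\mid\mathbf n\big]\le{}&C\sum_t\big[t^{3-d}\eta^d+\eta^2(\eta/t)^{d-1}\big](1+\log(t/\eta))^{\kappa-1}\\
&+C\,p_\eta(X_{\rm far}),
\end{aligned}\tag{20}$$

where the sum is over $t=2^l\Lambda\eta\le1/8$, $l\ge0$.

For $d\ge3$, the sum is at most $C\eta^3\log^\kappa(1/\eta)+C\eta^2/\Lambda$. The last term is $\mathcal O(\eta^{2.02})$, by Lemma 1b) if $d\ge4$ and by Lemma 1c) if $d=3$. The left side of (20) is therefore at most $C\eta^2(\Lambda^{-1}+\eta^{0.02})$. This bound extends to all $\eta$ because $Z$ is bounded. It also holds for $d=\infty$, when $Z=0$.

By (19),

$$\frac{\ell}{\sigma^2}\le\min\Big(\frac{\ell}{\sigma^2},\,C\Lambda^2(1+\|\mathbf n\|)^2\Big)+\frac{CZ^2}{\sigma^2}\mathbf 1\{Z\ge\Lambda\eta\}.$$

Dominated convergence and the finiteness of Gaussian moments give $\limsup R_{\rm ML}/\sigma^2\le\Gamma+C/\Lambda$. Let $\Lambda\to\infty$. Lemma 2c), applied to estimators whose risk is within $\sigma^3$ of $R_\star$, gives $\liminf R_\star/\sigma^2\ge\Gamma$. Since $R_\star\le R_{\rm ML}$, both limits follow.

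Suppose finally that $d=2$ or that a resonant quintuple exists. By Lemma 2a) or 2b), every estimator has $\Pr\{\ell\ge\tau\}\ge c\sigma^2$ for some fixed $\tau,c>0$. For $K\sigma^2\le\tau$,

$$\ell\ge\min(\ell,K\sigma^2)+(\tau-K\sigma^2)\mathbf 1\{\ell\ge\tau\}.$$

Taking expectations and applying Lemma 2c) gives $\liminf R_\star/\sigma^2\ge\Gamma+c\tau$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Keep $Z$ and $\eta$ from Appendix C. The derivations of (19) and (20) are valid for all finite $d\ge1$.

For small $\eta$, the event $\ell\ge\tau$ forces $Z\ge c\sqrt\tau$. Such witnesses lie in $X_{\rm far}$ or in one of finitely many fixed sets $X_t$. Lemma 1 then gives the probability bounds in Theorem 2a) and 2b), conditionally on $\mathbf n$ and with $\eta$ in place of $\sigma$.

For $d\in\{1,2\}$ and $\Lambda=1$, the sum in (20) is $\mathcal O(\eta^d\log^{\kappa-1}(1/\eta))$. For regular $\mathbf A$, Lemma 1d) and (19) give the same bound on $\mathbb E[\ell\mid\mathbf n]$.

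We now average over $\mathbf n$. We have $\eta\ge\sigma$, all moments of $\eta/\sigma$ are bounded, and the probability that $\eta$ exceeds a fixed constant decays faster than every power of $\sigma$. This proves parts a) and b).

The first assertion of part c) is Lemma 2a). For the second, take a matrix with $d+2$ columns whose kernel is spanned by the all-ones vector. Its only dependent set has $\delta=d$, and Lemma 2b) gives the lower bound $c\sigma^{(d+1)/2}$.

For the corollary, almost every matrix has all maximal minors nonzero. Its dependent sets then have rank $M$, so $d=2M-N$ and $\kappa=1$. For any matrix, almost every choice of column gains ensures regularity and makes the moduli in each circuit dependency distinct. By Fubini's theorem, almost every matrix has both properties. The table now follows from Theorem 1, Theorem 2a) and Lemma 2a). ∎
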